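\documentclass{article}

\usepackage{amsmath, amssymb, amsthm}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Fx}{F_{X_0X_1}}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Cond}{Condition}
\theoremstyle{remark}
\newtheorem{Rmk}[Thm]{Remark}

\title{A sharp Hyers--Ulam theorem for $c$-chords and a topological form of the MTW condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Our main theorem concerns functions that lie below their $c$-chords up to an error $\epsilon$. If the cost satisfies the MTW condition in dimension $n$, such a function exceeds its $c$-convex envelope by at most $\lceil \log_2(n+1)\rceil\epsilon$. This constant is optimal over all MTW costs, and it is larger than the Euclidean one unless $n+1$ is a power of two. Costs with non-negative cross-curvature have exactly the Euclidean constant. We also prove the estimate, and with it Jeong's characterization of $c$-convexity by $c$-chords, for merely continuous costs with acyclic sections, and we show that it passes to Gromov--Hausdorff limits. Connected sections are not enough.
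\end{abstract}

\section{Introduction}

Whether optimal maps for a cost function $c$ are regular is governed by a sign condition on the fourth derivatives of $c$, due to Ma, Trudinger and Wang \cite{MTW}. Loeper \cite{Loe09} proved that its weak form, which we call the MTW condition, is necessary for regularity. He also restated it as a maximum principle along $c$-segments, now called Loeper's property.

Several later formulations need fewer derivatives. Loeper and Trudinger \cite{LT20} and Rankin \cite{Ran23} gave versions for $C^2$ costs. Villani \cite{Vil08} gave a metric version on Riemannian manifolds and studied its Gromov--Hausdorff stability. L\'eger, Todeschi and Vialard \cite{LTV24} formulated Loeper's property, and the stronger condition of non-negative cross-curvature, for non-smooth costs.

Jeong \cite{Jeo25} found a formulation in terms of chords. For $X_i=(x_i,u_i)\in\X\times\R$, the \emph{$c$-chord} between $X_0$ and $X_1$ is
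\begin{equation*}
\Fx(x)=\sup\{-c(x,y)+h \mid y\in\Y,\ h\in\R,\ -c(x_i,y)+h\le u_i \text{ for } i=0,1\}.
\end{equation*}
A function is \emph{alternative $c$-convex} if it lies below the $c$-chord between any two points of its graph. For $C^2$, bi-twisted, non-degenerate costs on $c$-convex domains, Jeong proved that all such functions are $c$-convex exactly when Loeper's property holds.

We ask whether this characterization is stable. Call $\phi:\X\to\R$ \emph{$\epsilon$-alternative $c$-convex} if
\begin{equation*}
\phi\le \Fx+\epsilon \quad\text{on }\X,\qquad\text{for all } X_i=(x_i,\phi(x_i)),\ x_0,x_1\in\X .
\end{equation*}
Let $E\phi$ be the largest $c$-convex function below $\phi$. The \emph{Hyers--Ulam constant} $H(c)\in[0,\infty]$ is the least $H$ such that $\phi\le E\phi+H\epsilon$ for every $\epsilon>0$ and every $\epsilon$-alternative $c$-convex $\phi$. If $H(c)$ is finite, alternative $c$-convex functions are $c$-convex. Is $H(c)$ finite under the MTW condition, and how does it depend on the cost?

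For ordinary convexity, the question was raised and answered by Hyers and Ulam \cite{HU52}. Put
\begin{equation*}
\ell(n)=\lceil\log_2(n+1)\rceil,\qquad \kappa(n)=\ell(n)+1-\frac{2^{\ell(n)}}{n+1}.
\end{equation*}
Cholewa \cite{Cho84} obtained the constant $\ell(n)$ in $\R^n$, and Dilworth, Howard and Roberts \cite{DHR02} showed that the best constant is $\kappa(n)$. It turns out that both numbers are sharp for general costs. In the next statement, $\delta(c)\ge0$ is the largest amount by which Loeper's inequality fails (Definition \ref{def: Loeper}).

\begin{Thm}[Main theorem]\label{thm: main}
Let $\X,\Y\subset\R^n$ and $c$ satisfy Jeong's hypotheses, Condition \ref{cond: smooth} below.
\begin{enumerate}
\item Every $\epsilon$-alternative $c$-convex function $\phi$, $\epsilon\ge0$, satisfies
\begin{equation*}
E\phi\le\phi\le E\phi+\ell(n)\,(\epsilon+\delta(c)).
\end{equation*}
\item If $c$ has Loeper's property, then $\kappa(n)\le H(c)\le\ell(n)$. If in addition the $c$-convex functions form a convex set, then $H(c)=\kappa(n)$.
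\item The supremum of $H(c)$ over the smooth costs in dimension $n$ that satisfy Condition \ref{cond: smooth} and Loeper's property is $\ell(n)$.
\end{enumerate}
\end{Thm}

For $C^4$ costs, the extra hypothesis in the second part is equivalent to non-negative cross-curvature \cite[Theorem 3.2]{FKM11}. When Loeper's property fails, Jeong's counterexample gives $H(c)=\infty$. Thus $H(c)$ is either infinite or confined to an interval of length less than one that depends only on $n$. For $n=2$ this interval is $[5/3,2]$. For $n=3$, every MTW cost has $H(c)=2$. The first part also bounds the size of all counterexamples to Jeong's characterization by $\ell(n)\delta(c)$.

No derivative of $c$ enters these constants, which suggests that none is needed. Our second theorem confirms this. It assumes no differentiability, no twist and no equality of dimensions. Sections and acyclicity are defined in Subsection \ref{subsec: acyclic}.

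\begin{Thm}\label{thm: top}
Let $\X,\Y$ be compact metric spaces and let $c$ be continuous.
\begin{enumerate}
\item If all non-empty sections and dual sections are acyclic, then every alternative $c$-convex function is $c$-convex. If moreover $\X$ or $\Y$ has dimension at most $n$, then $H(c)\le\ell(n)$.
\item For every $k\ge0$ there is a cost whose non-empty sections are $k$-connected and whose non-empty dual sections are contractible, but which admits an alternative $c$-convex function that is not $c$-convex.
\end{enumerate}
\end{Thm}

The first part contains the positive half of Jeong's theorem (Lemma \ref{lem: Loeper acyclic}). Path-connected sections imply the non-smooth Loeper property (LMP) of \cite{LTV24}. By the second part, that property does not imply Jeong's characterization, even when it holds in both variables.

Closed manifolds are not covered by Theorem \ref{thm: top}, but the same estimate holds for them and for their possibly collapsed limits.

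\begin{Thm}\label{thm: manifolds}
Let $c=d^2/2$. On a closed Riemannian $n$-manifold with the global support property (Condition \ref{cond: support}), we have $\kappa(n)\le H(c)\le\ell(n)$, and $H(c)=\kappa(n)$ on the round sphere. On every compact Gromov--Hausdorff limit of such manifolds of dimension at most $n$, we have $H(c)\le\ell(n)$.
\end{Thm}

Figalli, Rifford and Villani \cite{FRV11} derived the global support property from the MTW condition together with convexity of the injectivity domains. A recent preprint \cite{OAI26} derives it from the MTW condition alone. Our proofs use only the property itself.

We borrow several ideas. Dyadic iteration is Cholewa's method, and the functions in Subsection \ref{subsec: extremal} are modelled on the extremal function of \cite{DHR02}. Deducing a minimax identity from the Eilenberg--Montgomery theorem goes back to Debreu \cite{Deb52}, and the use of topologically trivial sets in place of convex hulls follows Horvath \cite{Hor91}. Property (J) below is a version of join-hull commutativity in abstract convexity \cite{vdV93}.

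Section \ref{sec: cost} states the conditions on the cost. Section \ref{sec: chord} shows that iterated $c$-chords compute the $c$-convex envelope. Section \ref{sec: alt} estimates and constructs $\epsilon$-alternative $c$-convex functions. The three theorems are proved in Section \ref{sec: proof}.

\subsection*{Notations}
We write $b=-c$. The integer $n$ is at least $1$, and $\ell=\ell(n)$, $\kappa=\kappa(n)$. Cohomology is \v Cech cohomology with rational coefficients, and $\dim$ is the covering dimension. If $Z=(z_i)$ is a finite list and $I$ is a set of indices, then $Z_I=(z_i)_{i\in I}$ and $\phi(Z)=(\phi(z_i))$. Lists may contain repetitions.

\section{Conditions on the cost function}\label{sec: cost}

Throughout, $\X$ and $\Y$ are non-empty compact metric spaces and $c$ is continuous. A function $b(\cdot,y)+h$ is \emph{$c$-affine}, and a real-valued supremum of such functions is \emph{$c$-convex}. Exchanging the variables defines $c^*$-convex functions on $\Y$. The three conditions below are assumed only where stated.

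\subsection{Differentiable costs}

\begin{Cond}\label{cond: smooth}
The sets $\X,\Y\subset\R^n$ have non-empty interior, and $c$ is $C^2$ near $\X\times\Y$. For all $(x,y)\in\X\times\Y$, the matrix $D^2_{xy}b(x,y)$ is invertible, and the maps $D_xb(x,\cdot)$ on $\Y$ and $D_yb(\cdot,y)$ on $\X$ are injective with convex images.
\end{Cond}

We call $p=D_yb(x,\bar y)$ the \emph{$\bar y$-coordinate} of $x$. A \emph{$c$-segment} $(x_t)_{t\in[0,1]}$ with respect to $\bar y$ is a curve that is affine in this coordinate.

\begin{Def}\label{def: Loeper}
Write $g_{y,\bar y}=b(\cdot,y)-b(\cdot,\bar y)$. The \emph{Loeper defect} of $c$ is
\begin{equation*}
\delta(c)=\sup\big(g_{y,\bar y}(x_t)-\max\{g_{y,\bar y}(x_0),g_{y,\bar y}(x_1)\}\big),
\end{equation*}
taken over $y,\bar y\in\Y$, all $c$-segments with respect to $\bar y$, and $t\in[0,1]$. \emph{Loeper's property} means $\delta(c)=0$.
\end{Def}

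By the chain rule, the gradient of $g_{y,\bar y}$ in the $\bar y$-coordinate at the point $x$ is
\begin{equation}\label{eqn: gradient}
V(x,y,\bar y)=D^2_{xy}b(x,\bar y)^{-1}\big(D_xb(x,y)-D_xb(x,\bar y)\big).
\end{equation}

Next let $\X=\Y=M$ be a closed connected Riemannian manifold and $c=d^2/2$. Then $c$-convex functions $\psi$ are semiconvex, and we write $\partial\psi$ for the ordinary subdifferential. A vector $p\in T_yM$ is \emph{minimizing} if $d(y,\exp_yp)=|p|$. In that case $p$ is a subgradient of $b(\exp_yp,\cdot)$ at $y$.

\begin{Cond}[Global support]\label{cond: support}
If $\psi$ is $c$-convex on $M$ and $p\in\partial\psi(y)$, then $p$ is minimizing and $b(\exp_yp,\cdot)-\psi$ attains its maximum at $y$.
\end{Cond}

\subsection{Acyclic costs}\label{subsec: acyclic}

A \emph{section at $y$} is a set $\{x\in\X\mid\phi(x)\le b(x,y)\}$ with $\phi$ $c$-convex. A \emph{dual section at $x$} is a set $\{y\in\Y\mid\psi(y)\le b(x,y)\}$ with $\psi$ $c^*$-convex. Sections at a given point are compact, are closed under finite intersections, and include $\X$. The corresponding statements hold for dual sections. A compact metric space is \emph{acyclic} if it is non-empty and has the cohomology of a point.

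\begin{Cond}\label{cond: acyclic}
Every non-empty section and every non-empty dual section is acyclic.
\end{Cond}

The next lemma rests on the known symmetry of Loeper's property \cite{LT20}. We include a short argument; compare \cite{Ran23}.

\begin{Lem}\label{lem: Loeper acyclic}
Assume Condition \ref{cond: smooth} and Loeper's property. Then sections at $\bar y$ are convex in the $\bar y$-coordinate, and Condition \ref{cond: acyclic} holds.
\end{Lem}
\begin{proof}
Loeper's property says that each $g_{y,\bar y}$ is quasi-convex in the $\bar y$-coordinate. A section at $\bar y$ is an intersection of sublevel sets of these functions, so it is convex in that coordinate.

A $C^1$ function $g$ on a convex set is quasi-convex if and only if $g(p')\le g(p)$ implies $\langle Dg(p),p'-p\rangle\le0$. By \eqref{eqn: gradient}, Loeper's property is therefore equivalent to the implication
\begin{align*}
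&b(x',y)-b(x',\bar y)-b(x,y)+b(x,\bar y)\le0\\
&\qquad\Longrightarrow\quad\langle V(x,y,\bar y),\,D_yb(x',\bar y)-D_yb(x,\bar y)\rangle\le0 .
\end{align*}
Both expressions are unchanged when the two variables of the cost, and the pairs $(x,x')$ and $(\bar y,y)$, are exchanged. Hence dual sections are also homeomorphic to convex sets.
\end{proof}

We use three classical facts. A continuous map between compact metric spaces is a \emph{Vietoris map} if all its fibres are acyclic.
\begin{itemize}
\item[(T1)] (Vietoris--Begle, \cite[Chapter 6]{Spa66}.) A Vietoris map induces an isomorphism in cohomology. Hence products of two acyclic spaces are acyclic, and compositions of Vietoris maps are Vietoris maps.
\item[(T2)] (Eilenberg--Montgomery, \cite{EM46}.) Let $\Gamma$ be a compact metric space, $\Delta$ a simplex, and $\pi,\alpha:\Gamma\to\Delta$ continuous. If $\pi$ is a Vietoris map, then $\pi$ and $\alpha$ agree at some point.
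\item[(T3)] (Topological Helly theorem.) Let $m\ge1$ and let $A_0,\dots,A_m$ be closed subsets of an acyclic space $W$. Suppose that $\bigcap_iA_i=\emptyset$ and that every non-empty proper subfamily has acyclic intersection. Then $\bigcup_iA_i\neq W$ and $\dim W\ge m$.
\end{itemize}
To see (T3), note that by Mayer--Vietoris, $A=\bigcup_iA_i$ has the cohomology of the nerve, which is $S^{m-1}$. Thus $A\ne W$ and $H^m(W,A)\ne0$. The latter forces $\dim W\ge m$.

\subsection{$c$-convex envelopes}

For a bounded function $\phi$ on $\X$, set $\phi^c(y)=\sup_z\{b(z,y)-\phi(z)\}$. Then
\begin{equation}\label{eqn: envelope}
E\phi(x)=\max_{y}\{b(x,y)-\phi^c(y)\}=\max_y\inf_z\{\phi(z)-b(z,y)+b(x,y)\}.
\end{equation}
For a finite list $Z$ in $\X$ and heights $u_i\in\R\cup\{\infty\}$, not all infinite, set
\begin{equation}\label{eqn: finite envelope}
E[Z,u](x)=\max_y\min_i\{u_i-b(z_i,y)+b(x,y)\}.
\end{equation}
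This is the largest $c$-convex function that is at most $u_i$ at each $z_i$. For two points it is the $c$-chord. Comparing $c$-affine minorants, we see that whenever the indices are split into non-empty sets $I_0$ and $I_1$, and $u$ is finite,
\begin{equation}\label{eqn: union}
E\big(\min\{E[Z_{I_0},u_{I_0}],E[Z_{I_1},u_{I_1}]\}\big)=E[Z,u].
\end{equation}
We also have
\begin{equation}\label{eqn: compactness}
E\phi(x)=\inf_{Z\text{ finite}}E[Z,\phi(Z)](x).
\end{equation}
The inequality $\le$ is clear. If $t>E\phi(x)$, the open sets $\{y\mid\phi(z)-b(z,y)+b(x,y)<t\}$, $z\in\X$, cover $\Y$. A finite subcover gives $Z$ with $E[Z,\phi(Z)](x)<t$.

\section{Iterated $c$-chords}\label{sec: chord}

\subsection{The chord operator and basic properties}

For a bounded function $\phi$, define
\begin{equation*}
T\phi(x)=\inf\{\Fx(x)\mid X_i=(x_i,\phi(x_i)),\ x_0,x_1\in\X\}.
\end{equation*}
The operator $T$ is monotone and commutes with adding constants. Every $c$-affine minorant of $\phi$ lies below each of these chords, and we may take $x_0=x_1=x$. Hence $E\phi\le T\phi\le\phi$.

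An $\epsilon$-alternative $c$-convex function $\phi$ is bounded, since its oscillation is at most $\max c-\min c+\epsilon$. It satisfies $\phi\le T\phi+\epsilon$, and therefore
\begin{equation}\label{eqn: iterate}
\phi\le T^j\phi+j\epsilon\qquad(j\ge1).
\end{equation}
So we need to know how quickly $T^j\phi$ approaches $E\phi$.

\begin{Def}
We name two properties of a cost.
\begin{itemize}
\item[(J)] For all $c$-convex $\phi_0,\phi_1$ and all $x\in\X$, there are points $X_i=(x_i,\phi_i(x_i))$, $i=0,1$, with $\Fx(x)=E(\min\{\phi_0,\phi_1\})(x)$.
\item[(C$_n$)] For every finite list $Z$ with finite heights $u$ and every $x\in\X$, there is a non-empty set $I$ of at most $n+1$ indices with $E[Z_I,u_I](x)=E[Z,u](x)$.
\end{itemize}
\end{Def}

\begin{Lem}\label{lem: doubling}
Let $\phi$ be bounded. If \textup{(J)} holds, then $\inf_jT^j\phi=E\phi$. If \textup{(C$_n$)} holds as well, then $T^\ell\phi=E\phi$.
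\end{Lem}
\begin{proof}
We claim that $T^j\phi\le E[Z,\phi(Z)]$ for every list $Z$ of length $2^j$, $j\ge1$. For $j=1$ this is the definition of $T$. Given a list of length $2^{j+1}$, let $\phi_0,\phi_1$ be the envelopes of its two halves. By induction, (J) and \eqref{eqn: union},
\begin{equation*}
T^{j+1}\phi\le T(\min\{\phi_0,\phi_1\})\le E(\min\{\phi_0,\phi_1\})=E[Z,\phi(Z)].
\end{equation*}
Shorter lists can be padded with repetitions. Both assertions now follow from \eqref{eqn: compactness}, the second because $n+1\le2^\ell$.
\end{proof}

The identity $T^\ell=E$ is stable under changes of the cost and of the spaces. Say that $c$ on $\X\times\Y$ and $c'$ on $\X'\times\Y'$ are \emph{$\rho$-close} if there are relations $R\subset\X\times\X'$ and $S\subset\Y\times\Y'$, each projecting onto both factors, such that $|c(x,y)-c'(x',y')|\le\rho$ for $(x,x')\in R$ and $(y,y')\in S$. Let $T'$ and $E'$ be the operators of $c'$.

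\begin{Lem}\label{lem: close}
Suppose that $c$ and $c'$ are $\rho$-close and that $(T')^\ell=E'$ on bounded functions. Then $T^\ell\phi\le E\phi+2(\ell+1)\rho$ for every bounded $\phi$ on $\X$.
\end{Lem}
\begin{proof}
For bounded $\chi$ on $\X$, put $P\chi(x')=\inf\{\chi(x)\mid(x,x')\in R\}$. Let $(x,x')\in R$. Given $x_0',x_1'\in\X'$, choose related points $x_0,x_1$ at which $\chi$ is arbitrarily close to $P\chi(x_0')$ and $P\chi(x_1')$. Comparing the two chords by \eqref{eqn: finite envelope} gives
\begin{equation*}
T\chi(x)\le T'P\chi(x')+2\rho .
\end{equation*}
In particular $PT\chi\le T'P\chi+2\rho$. Iterating, we obtain
\begin{equation*}
T^\ell\phi(x)\le(T')^\ell P\phi(x')+2\ell\rho=E'P\phi(x')+2\ell\rho .
\end{equation*}
Finally, with $b'=-c'$, formula \eqref{eqn: envelope} gives
\begin{equation*}
E'P\phi(x')=\max_{y'}\inf_{(z,z')\in R}\{\phi(z)-b'(z',y')+b'(x',y')\}\le E\phi(x)+2\rho.\qedhere
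\end{equation*}
\end{proof}

\subsection{Properties of $c$-chords using acyclicity}

The key observation is that (J) is a minimax identity, for a game in which one player chooses the ends of the chord and the other chooses $y$.

\begin{Prop}\label{prop: join}
Condition \ref{cond: acyclic} implies \textup{(J)}.
\end{Prop}
\begin{proof}
Fix $\phi_0,\phi_1$ and $x$. For $\xi=(x_0,x_1)\in\X^2$ and $y\in\Y$, define the continuous function
\begin{equation*}
\Phi(\xi,y)=\min_{i=0,1}\{\phi_i(x_i)-b(x_i,y)+b(x,y)\}.
\end{equation*}
Then $\Fx(x)=\max_y\Phi(\xi,y)$ and $E(\min\{\phi_0,\phi_1\})(x)=\max_y\min_\xi\Phi(\xi,y)$. So we must prove that $\min_\xi\max_y\Phi\le\max_y\min_\xi\Phi$, the reverse inequality being trivial.

Let $t<\min_\xi\max_y\Phi$. By compactness there are $y_1,\dots,y_N$ such that every $\xi$ satisfies $\Phi(\xi,y_j)>t$ for some $j$. Let $\Delta\subset\R^N$ be the standard simplex, and define $\alpha:\X^2\to\Delta$ by
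\begin{equation*}
\alpha_j(\xi)=\frac{(\Phi(\xi,y_j)-t)_+}{\sum_k(\Phi(\xi,y_k)-t)_+}.
\end{equation*}
For $s\in\Delta$, let $I(s)$ be the set of indices at which $s_j$ is largest, and put
\begin{equation*}
\chi_s=\max_{j\in I(s)}\{b(\cdot,y_j)-b(x,y_j)\},\qquad K(s)=\{y\mid b(\cdot,y)-b(x,y)\le\chi_s\text{ on }\X\}.
\end{equation*}
The set $K(s)=\{\chi_s^c\le b(x,\cdot)\}$ is a dual section containing $y_j$ for $j\in I(s)$, so it is acyclic. The set $S_i(y)$ of minimum points of $\phi_i-b(\cdot,y)$ is a non-empty section, so it is acyclic too. Let
\begin{equation*}
\Gamma'=\{(s,y)\mid y\in K(s)\},\qquad\Gamma=\{(s,y,\xi)\mid(s,y)\in\Gamma',\ \xi\in S_0(y)\times S_1(y)\}.
\end{equation*}
These sets are compact, because $I(s')\subset I(s)$ for $s'$ near $s$, and each $S_i$ has closed graph. By (T1), the projections $\Gamma\to\Gamma'\to\Delta$ and their composition are Vietoris maps. By (T2), there is $(s,y,\xi)\in\Gamma$ with $s=\alpha(\xi)$.

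For $j\in I(s)$ we have $\alpha_j(\xi)>0$, that is, $\Phi(\xi,y_j)>t$. Hence
\begin{equation*}
b(x_i,y)-b(x,y)\le\chi_s(x_i)<\phi_i(x_i)-t,\qquad i=0,1,
\end{equation*}
so $\Phi(\xi,y)>t$. Since $\xi\in S_0(y)\times S_1(y)$, the point $\xi$ minimizes $\Phi(\cdot,y)$. Thus $\max_y\min_\xi\Phi>t$, as required.
\end{proof}

In the next proof, the bound by $\dim\Y$ is a direct use of Helly's theorem. The bound by $\dim\X$ comes from transferring a critical family of dual sections to a critical family of sections.

\begin{Prop}\label{prop: Caratheodory}
Condition \ref{cond: acyclic} and $\min\{\dim\X,\dim\Y\}\le n$ imply \textup{(C$_n$)}.
\end{Prop}
\begin{proof}
Let $e=E[Z,u](x)$, and let $I$ be a minimal non-empty set of indices with $E[Z_I,u_I](x)=e$. Write $I=\{0,\dots,m\}$. We may assume $m\ge1$. By minimality there is $t>e$ such that $E[Z_{I\setminus\{i\}},u_{I\setminus\{i\}}](x)\ge t$ for all $i\in I$. Put
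\begin{equation*}
f_y=b(\cdot,y)-b(x,y)+t,\qquad A_i=\{y\mid f_y(z_i)\le u_i\}\quad(i\in I).
\end{equation*}
The $A_i$ are dual sections at $x$. They have no common point since $t>e$, but for each $i$ there is $y_i\in\bigcap_{j\ne i}A_j$. By (T3), $m\le\dim\Y$.

The set $K=\{y\mid f_y\le\max_if_{y_i}\text{ on }\X\}$ is a dual section at $x$ containing every $y_i$. Applying (T3) to the subsets $K\cap A_i$ of $K$, we find $y'\in K\setminus\bigcup_iA_i$. Then $\lambda=\min_i\{f_{y'}(z_i)-u_i\}$ is positive. Consider the sections at $y'$ given by
\begin{equation*}
B_i=\{z\in\X\mid f_{y_i}(z)\le f_{y'}(z)-\lambda\}\quad(i\in I).
\end{equation*}
For $j\ne i$ we have $f_{y_i}(z_j)\le u_j\le f_{y'}(z_j)-\lambda$, so $z_j\in B_i$. Thus every proper subfamily has a common point. The whole family has none, because $y'\in K$. By (T3), $m\le\dim\X$.
\end{proof}

\subsection{Properties of $c$-chords using global support}

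\begin{Prop}\label{prop: manifold}
On a closed $n$-manifold, Condition \ref{cond: support} implies \textup{(J)} and \textup{(C$_n$)}.
\end{Prop}
\begin{proof}
Let $\psi=\max_i\psi_i$ be a finite maximum of $c$-convex functions, and fix $x$. Choose a maximum point $y$ of $b(x,\cdot)-\psi$ and a minimizing vector $p$ with $\exp_yp=x$. Then $p\in\partial\psi(y)$, and $\partial\psi(y)$ is the convex hull of the sets $\partial\psi_i(y)$ over the \emph{active} indices, those with $\psi_i(y)=\psi(y)$. If a $c$-convex function $\psi'$ satisfies $\psi'(y)=\psi(y)$ and $p\in\partial\psi'(y)$, then Condition \ref{cond: support} gives
\begin{equation}\label{eqn: same max}
\max\{b(x,\cdot)-\psi'\}=b(x,y)-\psi(y)=\max\{b(x,\cdot)-\psi\}.
\end{equation}

For (C$_n$), take $\psi_i=b(z_i,\cdot)-u_i$. By Carath\'eodory's theorem, there is a set $I$ of at most $n+1$ active indices such that $\psi'=\max_{i\in I}\psi_i$ has $p\in\partial\psi'(y)$. Then \eqref{eqn: same max} is the required equality.

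For (J), take $\psi_i=\phi_i^c$, $i=0,1$. Write $p$ as a convex combination of vectors $p_i\in\partial\psi_i(y)$, one for each active $i$. For such $i$, let $x_i=\exp_yp_i$. By Condition \ref{cond: support}, $p_i$ is a subgradient of $b(x_i,\cdot)$ at $y$, and $b(x_i,y)-\psi_i(y)=E\phi_i(x_i)=\phi_i(x_i)$. For an inactive $i$, choose $x_i$ arbitrarily. Then $\psi'=\max_i\{b(x_i,\cdot)-\phi_i(x_i)\}$ satisfies $\psi'(y)=\psi(y)$ and $p\in\partial\psi'(y)$, and \eqref{eqn: same max} reads $\Fx(x)=E(\min\{\phi_0,\phi_1\})(x)$.
\end{proof}

\section{$\epsilon$-alternative $c$-convex functions}\label{sec: alt}

\subsection{Upper bounds from binary trees}

By a \emph{binary tree} we mean a finite rooted tree in which every vertex has zero or two children. The depth of a leaf is its distance from the root.

\begin{Lem}\label{lem: tree}
Assume \textup{(J)}. Let $m=(m_0,\dots,m_N)$, $N\ge1$, list the depths of the leaves of a binary tree in any order. If $\phi$ is $\epsilon$-alternative $c$-convex, then
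\begin{equation*}
\phi\le E[Z,\phi(Z)+\epsilon m]\qquad\text{for every }Z=(z_0,\dots,z_N).
\end{equation*}
\end{Lem}
\begin{proof}
We use induction on $N$. The two children of the root split the leaves into sets $I_0$ and $I_1$. Let $\phi_j$ be the envelope of the points $z_i$, $i\in I_j$, with heights $\phi(z_i)+\epsilon(m_i-1)$. Fix $x$. By (J) and \eqref{eqn: union}, there are $X_j=(x_j,\phi_j(x_j))$ with
\begin{equation*}
\Fx(x)+\epsilon=E[Z,\phi(Z)+\epsilon m](x).
\end{equation*}
If $I_j$ has at least two elements, then $\phi\le\phi_j$ by induction, and we put $x_j'=x_j$. If $I_j=\{i\}$, then $m_i=1$, and we put $x_j'=z_i$. In both cases, a $c$-affine function $f$ with $f(x_j')\le\phi(x_j')$ satisfies $f(x_j)\le\phi_j(x_j)$. With $X_j'=(x_j',\phi(x_j'))$, we conclude that
$\phi(x)\le F_{X_0'X_1'}(x)+\epsilon\le\Fx(x)+\epsilon$.
\end{proof}

\begin{Cor}\label{cor: kappa}
If \textup{(J)} and \textup{(C$_n$)} hold and the $c$-convex functions form a convex set, then $H(c)\le\kappa(n)$.
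\end{Cor}
\begin{proof}
There is a binary tree with $2^\ell-(n+1)$ leaves of depth $\ell-1$ and $2(n+1)-2^\ell$ leaves of depth $\ell$. It has $n+1$ leaves, of mean depth $\kappa$. Let $m^0,\dots,m^n$ be the cyclic shifts of its list of depths. If $\phi$ is $\epsilon$-alternative $c$-convex and $Z$ has length $n+1$, Lemma \ref{lem: tree} gives
\begin{equation*}
\phi\le\frac1{n+1}\sum_{k=0}^nE[Z,\phi(Z)+\epsilon m^k].
\end{equation*}
The right side is $c$-convex and is at most $\phi(z_i)+\kappa\epsilon$ at each $z_i$. It is therefore at most $E[Z,\phi(Z)]+\kappa\epsilon$. Take the infimum over $Z$, using \eqref{eqn: compactness} and (C$_n$).
\end{proof}

\subsection{Extremal functions}\label{subsec: extremal}

Let $\K$ be the set of $m\in\{0,1,2,\dots,\infty\}^{n+1}$ that satisfy Kraft's inequality
\begin{equation*}
0<\sum_{i=0}^n2^{-m_i}\le1 .
\end{equation*}

\begin{Lem}\label{lem: Kraft}
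For every cost, every $Z\in\X^{n+1}$, $u\in\R^{n+1}$, $x\in\X$ and $\epsilon>0$,
\begin{equation*}
\epsilon H(c)\ge\inf_{m\in\K}E[Z,u+\epsilon m](x)-E[Z,u](x).
\end{equation*}
\end{Lem}
\begin{proof}
The function $\phi=\inf_{m\in\K}E[Z,u+\epsilon m]$ is at least $E[Z,u]$, so it is real-valued. Taking $m_i=0$ and all other entries infinite shows that $\phi(z_i)\le u_i$. Hence $E\phi\le E[Z,u]$, and it suffices to show that $\phi$ is $\epsilon$-alternative $c$-convex.

Given $x_0,x_1$ and $\gamma>0$, choose $m^0,m^1\in\K$ with $E[Z,u+\epsilon m^j](x_j)\le\phi(x_j)+\gamma$. Let $m_i=\min\{m_i^0,m_i^1\}$ and $\chi=E[Z,u+\epsilon m]$. The function $\chi$ is $c$-convex and $\chi(x_j)\le\phi(x_j)+\gamma$, so $\chi\le\Fx+\gamma$ for $X_j=(x_j,\phi(x_j))$. Since $\sum_i2^{-m_i}\le2$, the vector $(m_i+1)_i$ belongs to $\K$. Thus $\phi\le\chi+\epsilon\le\Fx+\epsilon+\gamma$. Let $\gamma\to0$.
\end{proof}

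\begin{Lem}\label{lem: lower}
We have $H(c)\ge\kappa(n)$ under Condition \ref{cond: smooth} with Loeper's property, and also on a closed $n$-manifold under Condition \ref{cond: support}.
\end{Lem}
\begin{proof}
In the first case, fix an interior point $\bar y$ of $\Y$. Choose $z_0,\dots,z_n$ whose $\bar y$-coordinates $p_i$ are affinely independent, and let $x$ be the point whose coordinate is their mean $p$. In the second case, fix any $\bar y$, work in normal coordinates there, and take $z_i=\exp_{\bar y}p_i$ and $x=\exp_{\bar y}p$ for short, affinely independent vectors $p_i$ with mean $p$. In both cases $b(z_i,\cdot)$ and $b(x,\cdot)$ are differentiable at $\bar y$, with gradients $p_i$ and $p$.

Put $u_i=b(z_i,\bar y)$. Then
\begin{equation}\label{eqn: flat}
E[Z,u](x)\le b(x,\bar y).
\end{equation}
In the first case, this holds because the section $\{E[Z,u]\le b(\cdot,\bar y)\}$ contains the $z_i$ and is convex in the $\bar y$-coordinate. In the second, it is Condition \ref{cond: support} for $\psi=\max_i\{b(z_i,\cdot)-u_i\}$ and $p\in\partial\psi(\bar y)$.

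Let $m\in\K$, let $w_i=\min\{m_i,\ell+1\}$, and let $\bar w$ be the mean of the $w_i$. Since $2^j\ge j+1$ for integers $j\ge0$, we have $w_i\ge\ell+1-2^{\ell-m_i}$. Summing over $i$ gives $\bar w\ge\kappa$. By affine independence there is $\eta\in\R^n$ with $\langle p_i-p,\eta\rangle=w_i-\bar w$ for all $i$. Taking $y=\bar y+\epsilon\eta$ in \eqref{eqn: finite envelope}, we get
\begin{equation*}
E[Z,u+\epsilon m](x)\ge E[Z,u+\epsilon w](x)\ge b(x,\bar y)+\epsilon\bar w-o(\epsilon)\qquad(\epsilon\to0).
\end{equation*}
The error is uniform in $m$, because only finitely many vectors $w$ occur. Now apply Lemma \ref{lem: Kraft} and \eqref{eqn: flat}, and let $\epsilon\to0$.
\end{proof}

\section{Proofs of the theorems}\label{sec: proof}

\subsection{The first part of the main theorem}

When $\delta(c)>0$, sections need not be acyclic, so we argue directly. By \eqref{eqn: iterate}, the first part of Theorem \ref{thm: main} follows from the next statement.

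\begin{Thm}
Under Condition \ref{cond: smooth}, $T^\ell\phi\le E\phi+\ell\,\delta(c)$ for every bounded $\phi$.
\end{Thm}
\begin{proof}
Fix $x$ and a finite list $Z$, and let $e=E[Z,\phi(Z)](x)$. By \eqref{eqn: compactness} it suffices to show that $T^\ell\phi(x)\le e+\ell\delta(c)$. Let $\bar y$ attain the maximum in \eqref{eqn: finite envelope}, and put $f=b(\cdot,\bar y)-b(x,\bar y)+e$. Call $i$ active if $f(z_i)=\phi(z_i)$. Let $p_i$ and $p$ be the $\bar y$-coordinates of $z_i$ and $x$, and let $Q$ be the convex hull of the active $p_i$.

\medskip\noindent\emph{Step 1)} Let $C$ be the tangent cone of $\Y$ at $\bar y$, the set of limits of $(y_k-\bar y)/\tau_k$ with $y_k\in\Y$ and $\tau_k\downarrow0$. For every $z\in\X$, the matrix $D^2_{xy}b(z,\bar y)$ maps $C$ onto the tangent cone of the convex set $D_xb(z,\Y)$ at $D_xb(z,\bar y)$. Hence $C$ is a closed convex cone, and
\begin{equation}\label{eqn: V in C}
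V(z,y,\bar y)\in C\qquad\text{for all }z\in\X,\ y\in\Y .
\end{equation}
By maximality of $\bar y$, no $\eta\in C$ satisfies $\langle p-p_i,\eta\rangle>0$ for all active $i$. By the separation theorem, the compact convex set $p-Q$ therefore meets the polar cone of $C$. That is,
\begin{equation*}
p=\bar p+\nu,\qquad\bar p\in Q,\qquad\langle\nu,\eta\rangle\le0\ \text{ for all }\eta\in C .
\end{equation*}
Let $\bar x\in\X$ have $\bar y$-coordinate $\bar p$. By \eqref{eqn: gradient} and \eqref{eqn: V in C}, every $g_{y,\bar y}$ is non-increasing along the $c$-segment from $\bar x$ to $x$. So $(f'-f)(x)\le(f'-f)(\bar x)$ for every $c$-affine $f'$. As $T^\ell\phi$ is an infimum of suprema of $c$-affine functions,
\begin{equation}\label{eqn: normal}
(T^\ell\phi-f)(x)\le(T^\ell\phi-f)(\bar x).
\end{equation}

\noindent\emph{Step 2)} Let $(x_t)$ be a $c$-segment with respect to $\bar y$, and let $\chi$ be bounded. Apply Definition \ref{def: Loeper} to every $c$-affine function that is at most $\chi$ at $x_0$ and $x_1$. This gives
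\begin{equation}\label{eqn: one step}
(T\chi-f)(x_t)\le\max_{i=0,1}(\chi-f)(x_i)+\delta(c).
\end{equation}
Let $\X_j$ consist of the points whose $\bar y$-coordinate is a convex combination of at most $2^j$ active $p_i$. We have $\phi=f$ on $\X_0$, and each point of $\X_{j+1}$ lies on a $c$-segment with ends in $\X_j$. By \eqref{eqn: one step} and induction, $T^j\phi\le f+j\delta(c)$ on $\X_j$. Carath\'eodory's theorem gives $\bar x\in\X_\ell$. Since $f(x)=e$, the conclusion follows from \eqref{eqn: normal}.
\end{proof}

\subsection{The second and third parts of the main theorem}

Assume Loeper's property. The first part gives $H(c)\le\ell$, and Lemma \ref{lem: lower} gives $H(c)\ge\kappa$. Properties (J) and (C$_n$) hold by Lemma \ref{lem: Loeper acyclic} and Propositions \ref{prop: join} and \ref{prop: Caratheodory}. Corollary \ref{cor: kappa} then completes the second part.

For the third part we use the logarithmic cost known from Aleksandrov's problem \cite{Oli07}, and let $\Lambda\to\infty$ in the following statement. We identify the hyperplane $\{\sum_ix_i=1\}\subset\R^{n+1}$ with $\R^n$.

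\begin{Thm}
Let $\Lambda>1$, let $\X\subset\R^{n+1}$ be the standard simplex, and let
\begin{equation*}
\Y=\{y\in\X\mid y_i\le\Lambda y_j\text{ for all }i,j\},\qquad c(x,y)=-\log\langle x,y\rangle .
\end{equation*}
Then $c$ is smooth, satisfies Condition \ref{cond: smooth} and Loeper's property, and
\begin{equation*}
H(c)\ge\ell(n)\Big(1-\frac{\log(n+1)}{\log\Lambda}\Big).
\end{equation*}
\end{Thm}
\begin{proof}
Both sets are convex bodies, and $\langle x,y\rangle>0$ on $\X\times\Y$. Write $\mathbf 1=(1,\dots,1)$. The gradient $D_xb(x,y)$ is the orthogonal projection of $y/\langle x,y\rangle$ to $\mathbf 1^\perp$. The map $y\mapsto y/\langle x,y\rangle$ is a central projection to the hyperplane $\{\langle x,\cdot\rangle=1\}$. This hyperplane projects isomorphically to $\mathbf 1^\perp$, because $\langle x,\mathbf 1\rangle\ne0$. So $D_xb(x,\cdot)$ is an invertible projective map that is finite on $\Y$, and the same holds for $D_yb(\cdot,y)$ on $\X$. This gives Condition \ref{cond: smooth} and shows that $c$-segments trace ordinary segments. The ratio $\langle x,y\rangle/\langle x,\bar y\rangle$ is monotone on segments, so Loeper's property holds.

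Let $Z$ list the vertices of $\X$, let $u=0$, let $x$ be the barycentre, and let $\epsilon=\ell^{-1}\log\Lambda$. The $c$-affine functions are the functions $\log\langle\cdot,v\rangle$ with $0<v_i\le\Lambda v_j$ for all $i,j$. Such a function has the value $\log v_i$ at $z_i$, so $E[Z,0](x)=0$.

For $m\in\K$, take $v_i=\exp(\epsilon\min\{m_i,\ell\})\in[1,\Lambda]$. Since $n+1>2^{\ell-1}$, Kraft's inequality forces $m_i\ge\ell$ for some $i$. Therefore
\begin{equation*}
E[Z,\epsilon m](x)\ge\log\langle x,v\rangle\ge\epsilon\ell-\log(n+1).
\end{equation*}
Lemma \ref{lem: Kraft} finishes the proof.
\end{proof}

\subsection{Continuous costs}

\begin{proof}[Proof of Theorem \ref{thm: top}]
Assume Condition \ref{cond: acyclic}. If $\phi$ is alternative $c$-convex, then $\phi=T^j\phi$ for all $j$. So $\phi=E\phi$ by Proposition \ref{prop: join} and Lemma \ref{lem: doubling}. If $\min\{\dim\X,\dim\Y\}\le n$, then Proposition \ref{prop: Caratheodory} and Lemma \ref{lem: doubling} give $T^\ell=E$, and \eqref{eqn: iterate} gives $H(c)\le\ell$.

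For the second part, let $N=3(k+2)+1$, and index the coordinates of $\R^{N+1}$ by $0,\dots,N$. Let $\X$ be the $(k+1)$-skeleton of the standard simplex, that is, its set of points with at most $k+2$ non-zero coordinates. Let
\begin{equation*}
\Y=\Big\{y\in[1,2]^{N+1}\ \Big|\ y_0=\max_{i\ge1}y_i\Big\},\qquad b(x,y)=\log\max_ix_iy_i .
\end{equation*}
Every $c$-convex function has the form $\log\max_ia_ix_i$ with all $a_i>0$ and $a_0=\max_{i\ge1}a_i$. Evaluating at the vertices, we see that
\begin{equation*}
\phi(x)=\log\max\{2x_0,x_1,\dots,x_N\}
\end{equation*}
is not $c$-convex. However, given three points of $\X$, there is an index $j\ge1$ at which all three vanish. Let $y_0=y_j=2$, and let the other coordinates of $y$ be $1$. Then $b(\cdot,y)=\phi$ at the three points. Hence $\phi$ is alternative $c$-convex.

A section has the form $S=\{x\in\X\mid\max_ia_ix_i\le\max_iv_ix_i\}$ with all $a_i,v_i>0$. Let $I=\{i\mid a_i\le v_i\}$. For $x\in S$, any index that maximizes $v_ix_i$ lies in $I$ and has $x_i>0$. Multiplying the coordinates outside $I$ by $1-t$, $t\in[0,1]$, and normalizing therefore keeps $x$ in $S$. If $S\ne\emptyset$, this is a deformation retraction of $S$ onto the $(k+1)$-skeleton of the face spanned by $I$, which is $k$-connected.

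A dual section has the form $S^*=\{y\in\Y\mid\max_ia_iy_i\le\max_iv_iy_i\}$ with $a_i,v_i\ge0$. If $y,y'\in S^*$ and $\lambda,\lambda'\in[0,1]$ with $\max\{\lambda,\lambda'\}=1$, then the coordinatewise maximum of $\lambda y$ and $\lambda'y'$ lies in $S^*$. Moving $(\lambda,\lambda')$ from $(1,0)$ through $(1,1)$ to $(0,1)$ contracts $S^*$ to the point $y'$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm: manifolds}]
On a manifold satisfying Condition \ref{cond: support}, Proposition \ref{prop: manifold} and Lemma \ref{lem: doubling} give $T^\ell=E$. So $H(c)\le\ell$ by \eqref{eqn: iterate}, and $H(c)\ge\kappa$ by Lemma \ref{lem: lower}. The round sphere has non-negative cross-curvature and convex injectivity domains. It thus satisfies Condition \ref{cond: support} \cite{FRV11}, and its $c$-convex functions form a convex set \cite[Sections 2.6 and 4.1]{LTV24}. Corollary \ref{cor: kappa} gives $H(c)=\kappa$ there.

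Now let manifolds $M_j$ of dimension at most $n$ satisfy Condition \ref{cond: support} and converge to a compact metric space. Each $M_j$ has (J) and (C$_n$). The diameters are bounded, so the cost of $M_j$ and the cost of the limit are $\rho_j$-close with $\rho_j\to0$. By Lemma \ref{lem: close}, $T^\ell=E$ on the limit, and \eqref{eqn: iterate} applies.
\end{proof}

\begin{Rmk}
Lemma \ref{lem: close} also applies to finite data. Suppose that $c$ has (J) and (C$_n$) and is $L$-Lipschitz in $x$. Let $\phi$ be given only on a finite set that comes within distance $h$ of every point of $\X$, and suppose that it satisfies the chord inequalities on that set up to $\epsilon$. The restricted cost is $Lh$-close to $c$. Hence there is a $c$-convex function $\chi$ on $\X$ with
\begin{equation*}
0\le\phi-\chi\le\ell(n)\,\epsilon+2(\ell(n)+1)Lh
\end{equation*}
on the finite set. No three of its points need to lie on a common $c$-segment.
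\end{Rmk}

\end{document}
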